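# A Square-Root Law for Sequential Minimum p-Value Aggregation under Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far sequential aggregation of permutation tests can be improved. Suppose that $K$ statistics arrive one at a time, each without ties across the transformed datasets. The benchmark at stage $j$ is the single-batch (Westfall–Young) minimum p-value test at level $\gamma$ on the first $j$ statistics. The fixed alpha-spending procedure of Schrab, Shah, Gretton and Kim needs a budget of order $K\gamma$ to match every benchmark on time. We show that spending learned from the permutation array does so with type I error at most $(\sqrt{K-1}+1)\gamma$ under arbitrary dependence. As the number of transformations grows, no test, sequential or not, can match the benchmarks with worst-case type I error below $\min\{1,(\sqrt{K-1}-1)\gamma\}$.

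We also characterize the tradeoff between early stopping, power and level. For nonincreasing benchmark levels $\gamma_j$, and alternatives under which the minimum p-value has a nonincreasing mass function given the threshold, keeping a fraction $1-\eta\ge1/2$ of the power of every benchmark has worst-case cost of order $\min\{1,\sum_j\gamma_j/\max(\sqrt j,\eta j)\}$. Finally, the minimum is exceptional. At small levels and with many transformations, fixed spending is exactly optimal for matching any other order statistic, and optimal in its order in $K$ for any generalized mean with a fixed finite exponent.

## 1 Introduction

Permutation calibration lets a combined test adapt to the dependence among its components. If $K$ statistics carry the same information, the permutation test based on their minimum p-value pays no multiplicity correction. If they carry different information, it pays at most the Bonferroni correction [2, 3].

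Schrab, Shah, Gretton and Kim [1] analyze this construction under the name *single-batch* (SB) aggregation. For statistics that arrive in order, they introduce a sequential version, SeqSB, which divides the level among the stages in advance and can stop early. They leave open how the spending sequence should be chosen or learned, how streams of statistics should be handled, and how early stopping trades against power and calibration cost [1, Section 8].

We study these questions by comparing a sequential test with an analyst who knows how many statistics to use. That analyst runs the SB test once, at level $\gamma$, on the best prefix. How much type I error is needed to reject whenever, and as early as, the analyst would?

Two answers suggest themselves. A union bound over prefixes gives $K\gamma$, and this is what fixed spending pays. For Bonferroni tests the cost is at most $\gamma\sum_{j\le K}1/j$, because a first rejection at stage $j$ requires the $j$th p-value to be at most $\gamma/j$. For dependence-adaptive minimum tests, the worst-case cost turns out to be $\gamma\sqrt K$, with leading constant one.

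### 1.1 Contributions

All upper bounds for the minimum assume that ties within each statistic have been broken. They hold under arbitrary dependence among the statistics.

- **Learned spending.** We give a sequential test that matches all level-$\gamma$ prefix tests with type I error at most $(1+\sqrt{K-1})\gamma$ (Theorem 1). A fixed spending sequence needs a budget of about $K\gamma/2$ or more (Proposition 1).

- **A matching lower bound.** We determine the worst-case inflation factor within an additive constant for every $K$ and every number $B$ of transformations. For large $B$ it lies within $1$ of $\sqrt{K-1}$, until the type I error reaches one (Theorem 2). The lower bound applies to all tests, including those that see every statistic at once (Corollary 2).

- **The tradeoff with power.** For nonincreasing level profiles and a class of regular alternatives, we find up to universal constants the worst-case cost of keeping a fraction $1-\eta\ge1/2$ of the benchmark power (Theorem 3). This identifies the profiles that can be sustained on an infinite stream.

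- **Other merging functions.** At small levels and for large $B$, the worst-case cost is linear in $K$ for all other order statistics and all generalized means with fixed finite exponent (Theorem 4). For these rules, the sequential principle of [1] cannot be improved in order.

### 1.2 Related work

**Permutation aggregation.** The minimum p-value test is due to Westfall and Young [2] and is an instance of nonparametric combination [3]. Its asymptotic optimality for a fixed family is studied in [4]. The closest work to ours is [1]. We use its row-removal scheme and its exchangeability argument, and our hard models use a cyclic group as in its Example S.1. The sequential result there, Proposition 5, establishes validity for a fixed spending sequence.

**Repeated and online testing.** Error inflation from repeated looks at accumulating observations is classical [5], as is its control by alpha-spending [6]. Dubey and Huo [10] treat a fixed family of independent streams. In our problem the data are fixed and the statistics accumulate, which is closer to online multiple testing [7, 8]. Jankovic, Fischer and Brannath [9] obtain asymptotic online error control under dependence by adapting to which hypotheses appear to be null. These works do not compare a procedure with the permutation-calibrated test of each prefix.

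**Merging under arbitrary dependence.** Worst-case thresholds for order statistics and generalized means are given in [11, 12, 13], and their price is studied in [14]. Sequential merging of exchangeable p-values is developed in [15]. There the thresholds are deterministic, whereas here each threshold is recomputed from the array. Our construction for generalized means borrows the constant-sum couplings of [13, 16].

### 1.3 Organization

Section 2 sets up the problem and examines fixed spending. Section 3 presents learned spending and the square-root law. Section 4 gives the tradeoff with power, Section 5 treats other merging functions, and Section 6 concludes. Technical lemmas and proofs are in the appendices.

### 1.4 Notation

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max(x,0)$. The symbol $|\cdot|$ denotes the cardinality of a finite set or the length of an interval. We write $a\asymp b$ when $a/b$ lies between two positive universal constants. Throughout, $N=B+1$.

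## 2 Setup and fixed alpha-spending

### 2.1 Rank arrays and prefix tests

Let $g_0=\mathrm{id},g_1,\ldots,g_B$ be transformations of the data $\mathbf X$, and put $T_b^k=T^k(g_b(\mathbf X))$. We call $b$ a row and $k$ a column. Under the null hypothesis the rows are exchangeable. Define the ranks and their running minima by

$$
r_b^k=\sum_{i=0}^B\mathbf 1(T_i^k\ge T_b^k),\qquad m_{b,j}=\min_{k\le j}r_b^k .
$$

The permutation p-values are $r_b^k/N$. Unless stated otherwise the array is **tie-free**, meaning that each column of ranks is a permutation of $[N]$. Random tie-breaking within columns ensures this and preserves exchangeability [1, Appendix B.6]. Ties among merged values are treated conservatively, as in [1, Algorithm 1].

For $\gamma\in[0,1)$, put $q=\lfloor N\gamma\rfloor$ and

$$
t_j(\gamma)=\max\bigl\{t\in\{0,\ldots,N\}:|\{b:m_{b,j}\le t\}|\le q\bigr\},\qquad
R_j(\gamma)=\{b:m_{b,j}\le t_j(\gamma)\}.
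$$

The **prefix test** $\Delta_j(\gamma)$ is the level-$\gamma$ SB minimum test on the first $j$ statistics. It rejects exactly when $0\in R_j(\gamma)$. We have $|R_j(\gamma)|\le q$ and $t_1(\gamma)=q$. The threshold $t_j(\gamma)$ is nonincreasing in $j$ and nondecreasing in $\gamma$.

If a set $A$ of rows is computed from the array equivariantly under row permutations, then exchangeability gives

$$
\mathbb P(0\in A)=\mathbb E|A|/N. \tag{1}
$$

Bounds on type I error therefore reduce to counting rows.

### 2.2 Array models

Every tie-free array arises from a group-invariance problem. Label its rows by $x\in[N]$, identified with the cyclic group of order $N$. Let the null law of $\mathbf X$ be uniform on $[N]$, and let $T^k(x)$ be minus the rank of row $x$ in column $k$. Take $g_1,\ldots,g_B$ to be the nontrivial shifts in random order.

We call this the **array model**. Its alternatives are the other laws on $[N]$, and its rejection sets $R_j$ are fixed subsets of $[N]$. After averaging over any randomization, a test is a function $\varphi:[N]\to[0,1]$. The following standard averaging argument turns a large union of rejection sets into a lower bound for all tests.

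**Lemma 1.** *In an array model, consider $K$ tests with rejection sets $R_1,\ldots,R_K$ and nonempty union $\mathcal R$. There are alternatives $Q_j$, indexed by a subset of $[K]$, such that the $j$th test has power one against $Q_j$, while every level-$\alpha$ test has power at most $\alpha N/|\mathcal R|$ against at least one $Q_j$.*

*Proof.* Let $Q_j$ be uniform on $D_j=R_j\setminus\bigcup_{i<j}R_i$ whenever this set is nonempty. Then $\alpha N\ge\sum_x\varphi(x)\ge\sum_j|D_j|\,\mathbb E_{Q_j}\varphi$, and $\sum_j|D_j|=|\mathcal R|$. ∎

Some of our results concern a restricted class of alternatives. Given a benchmark level $\gamma_j$, call an alternative **regular at stage $j$** if, conditionally on $t_j(\gamma_j)$, the mass function of $m_{0,j}$ is nonincreasing. This is the discrete form of the familiar assumption that a p-value has a decreasing density under the alternative.

### 2.3 Fixed alpha-spending

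SeqSB [1, Algorithm 2] fixes budgets $\alpha_j$ with $\sum_j\alpha_j\le\alpha$. At stage $j$, it removes the surviving rows whose score $m_{b,j}$ is strictly below the $(\lfloor N\alpha_j\rfloor+1)$th smallest surviving score. It rejects when row $0$ is removed.

Every survivor in $R_j(\alpha_j)$ is removed at stage $j$. Indeed, there are at most $\lfloor N\alpha_j\rfloor$ of them, and they score strictly below all other survivors. Hence a total budget $\sum_j\gamma_j$ suffices to match the tests $\Delta_j(\gamma_j)$. The same argument applies to any merging function in the general scheme of [1, Appendix B.3]. For fixed spending, this budget is also necessary up to a constant.

**Proposition 1.** *Let $\sum_i\alpha_i\le1/2$, $j\in[K]$ and $q=\lfloor N\gamma_j\rfloor\ge2$. There are an array model and an alternative, regular at stage $j$, against which $\Delta_j(\gamma_j)$ has power one, while SeqSB rejects by stage $j$ with probability at most $N\alpha_j/\lfloor q/2\rfloor$.*

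The bound tends to $2\alpha_j/\gamma_j$ as $B\to\infty$. To keep a fraction $1-\eta$ of the benchmark power by each stage, SeqSB therefore needs $\sum_j\alpha_j\ge(1-\eta)\sum_j\gamma_j/2$. In the hard array, the first $j-1$ statistics are identical. SeqSB keeps spending on them, and has little left when a new statistic arrives.

## 3 Sequential minimum aggregation with learned spending

### 3.1 Procedure

We let the array decide how much to spend. The parameter $\eta$ below is zero in this section and is used in Section 4.

> **Algorithm 1 (learned spending).**
> *Input:* levels $\gamma_1\ge\gamma_2\ge\cdots$ in $[0,1)$ and a discount $\eta\in[0,1/2]$.
> Start with all rows surviving. For $j=1,2,\ldots$:
> 1. Compute column $j$ and update $m_{b,j}$ for all rows, including removed ones.
> 2. Set $h_j=\lceil(1-\eta)\,t_j(\gamma_j)\rceil$.
> 3. Remove the set $A_j$ of survivors with $m_{b,j}\le h_j$.
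> 4. If $0\in A_j$, reject and stop.

This is SeqSB with the data-dependent budgets $|A_j|/N$. A statistic that repeats an earlier one costs nothing. When $\eta=0$, the algorithm has rejected by stage $j$ whenever $\Delta_j(\gamma_j)$ rejects. The problem is to bound the total amount spent.

### 3.2 Finite-sample validity

For integers $q\ge1$ and $K\ge2$, define

$$
\Phi(q,K)=q+\max\Bigl\{\sum_{j=2}^Ka_j:\ a_j\in\{0,1,2,\ldots\},\ \sum_{j=2}^Ka_j(a_j+1)\le q(q-1)\Bigr\}.
$$

**Theorem 1.** *Let $K\ge2$, $\gamma\in(0,1)$ and $q=\lfloor N\gamma\rfloor\ge1$. Every tie-free array satisfies*

$$
\Bigl|\bigcup_{j=1}^KR_j(\gamma)\Bigr|\le\Phi(q,K)\le\min\Bigl\{q\bigl(1+\sqrt{K-1}\bigr),\ \frac{q(q+1)}2\Bigr\}.
$$

The square root has a short explanation. Rows that enter the rejection set together have distinct ranks in the new column. If $a$ rows enter, the threshold must fall by about $a/2$, on average, before they leave. The set holds at most $q$ rows, and the threshold can fall by at most $q$ in total. This bounds the sum of the *squares* of the numbers entering.

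**Corollary 1.** *For tie-free arrays, Algorithm 1 with $\eta=0$ and constant level $\gamma$ has type I error at most $\alpha$ if either*

$$
\gamma\le\frac{\alpha}{1+\sqrt{K-1}}\qquad\text{or}\qquad\frac{q(q+1)}2\le N\alpha .
$$

*The second condition allows infinitely many statistics.*

This follows from (1). For example, take $B=199$ and $\alpha=0.05$, as in the experiments of [1]. Then $q=4$ is allowed, so the algorithm matches every prefix test at level $0.02$, however many statistics arrive. Equal spending removes at most one row per stage when $K=10$, and none when $K>10$.

Theorem 1 holds for each array separately. The next statistic may therefore be chosen adaptively, by any rule that is invariant under permutations of the rows.

Breaking ties is essential. Suppose $K\le q$ and $Kq\le N$. Let column $j$ give one common high value to $q-j+1$ previously unused rows, and one common low value to all others. These rows have the smallest running minimum at stage $j$, so they lie in $R_j(\gamma)$. The union then has at least $Kq-K(K-1)/2$ rows.

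### 3.3 A matching lower bound

**Theorem 2.** *Let $K\ge2$ and $\gamma\in(0,1)$.*

*(i) For every $B$ with $q=\lfloor N\gamma\rfloor\ge1$, some tie-free array satisfies*

$$
\Bigl|\bigcup_{j=1}^KR_j(\gamma)\Bigr|\ge\min\{N,\ \Phi(q,K)-4q\}.
$$

*If $K\ge1+q(q-1)/2$, the maximum size of the union is exactly $\min\{N,q(q+1)/2\}$.*

*(ii) There are tie-free arrays, one for each $B$, with*

$$
\liminf_{B\to\infty}\frac1N\Bigl|\bigcup_{j=1}^KR_j(\gamma)\Bigr|\ge\min\bigl\{1,\ \gamma(\sqrt{K-1}-1)\bigr\}.
$$

Consider an analyst who reruns the 5% Westfall–Young test each time a statistic is added. With $B=199$, the worst-case type I error is exactly $0.275$, and $46$ statistics suffice to attain it. With $442$ statistics, the worst-case type I error tends to one as $B\to\infty$.

Combining Theorem 2(ii) with Lemma 1 shows that no other construction can do substantially better than Algorithm 1.

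**Corollary 2.** *Let $K\ge3$ and $\alpha,\gamma\in(0,1)$. For each large $B$, there are an array model and alternatives $Q_j$ such that $\Delta_j(\gamma)$ has power one against $Q_j$, while every level-$\alpha$ test has power at most*

$$
\max\Bigl\{\alpha,\ \frac{\alpha}{\gamma(\sqrt{K-1}-1)}\Bigr\}+o(1)
$$

*against at least one $Q_j$.*

The competing test may know the model and may look at all statistics before deciding. Thus, for large $B$, the highest benchmark level that a level-$\alpha$ test can always match lies between

$$
\frac{\alpha}{\sqrt{K-1}+1}\qquad\text{and}\qquad\frac{\alpha}{\sqrt{K-1}-1}.
$$

For fixed spending, the corresponding level is at most $2\alpha/K$ when $\alpha\le1/2$.

## 4 Early stopping, power and calibration cost

The arrays in Theorem 2 place new rows just inside the current threshold. This suggests giving up a little power in exchange for a lower cost. We now determine that exchange rate, allowing the levels to vary and $K$ to be infinite. Define

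$$
w(x)=\frac1{\max(\sqrt x,\eta x)},\qquad\Psi_\eta=\sum_{j=1}^K\gamma_j\,w(j).
$$

**Theorem 3.** *Let $\eta\in[0,1/2]$ and $1>\gamma_1\ge\gamma_2\ge\cdots\ge0$.*

*(i) For tie-free arrays and every $B$, Algorithm 1 has type I error at most $20\Psi_\eta$. Against any alternative that is regular at stage $j$, it rejects by stage $j$ with probability at least $1-\eta$ times the power of $\Delta_j(\gamma_j)$.*

*(ii) There is a universal constant $c_0>0$ such that, for all sufficiently large $B$, some array model has the following property. Suppose a test has at least $1-\eta$ times the power of $\Delta_j(\gamma_j)$, for every $j$ and every alternative regular at stage $j$. Then its type I error is at least $c_0\min\{1,\Psi_\eta\}$.*

In part (ii), each alternative used is the null law conditioned on a single statistic exceeding a threshold. Its likelihood ratio is therefore monotone in that statistic.

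**A finite horizon.** For a constant level and $\eta>0$,

$$
\Psi_\eta\asymp\frac{\gamma}{\eta}\log\bigl(1+\eta\sqrt K\bigr).
$$

A relative power loss of order $K^{-1/2}$ leaves the square-root cost unchanged in order. A fixed relative loss reduces the cost to order $\gamma\log K$, as for Bonferroni tests, while the benchmarks remain dependence-adaptive.

**An infinite stream.** Fix $\alpha\le1/2$, and ask whether some positive multiple of a nonincreasing profile $(\gamma_j)$ can be sustained at level $\alpha$ for all $B$. Proposition 1 and Theorem 3 give the following criteria.

| Procedure | Guarantee at each stage | Possible if and only if |
|---|---|---|
| Fixed spending | Full power, or a fixed fraction $1-\eta\ge1/2$ | $\sum_j\gamma_j<\infty$ |
| Best possible | Full power | $\sum_j\gamma_j/\sqrt j<\infty$ |
| Best possible | A fixed fraction $1-\eta\in[1/2,1)$, for regular alternatives | $\sum_j\gamma_j/j<\infty$ |

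For the necessity of the last two conditions, note that a divergent series is unaffected by scaling. The arrays in the proof of Theorem 3(ii) then force a type I error of at least $c_0$, so these two rows are asserted for $\alpha<c_0$. Their sufficiency holds for every $\alpha$.

## 5 Other merging functions

We now replace the minimum by another merging function. Let $f_{b,j}$ be the merged value of the first $j$ p-values in row $b$. The prefix test has rejection set

$$
R_j=\bigl\{b:|\{b':f_{b',j}\le f_{b,j}\}|\le\lfloor N\gamma_j\rfloor\bigr\}.
$$

As noted in Section 2.3, fixed spending matches these tests at cost $\sum_j\gamma_j$.

**Theorem 4.**

*(i) Let $\mathcal J\subseteq\{2,\ldots,K\}$. For $j\in\mathcal J$, merge by the $k_j$th smallest p-value, where $2\le k_j\le j$. If $(K+1)\sum_{j\in\mathcal J}\gamma_j\le1$, then for every $B$ there is a tie-free array in which the sets $R_j$, $j\in\mathcal J$, are disjoint and $|R_j|=\lfloor N\gamma_j\rfloor$.*

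*(ii) Merge by the generalized mean $(j^{-1}\sum_{k\le j}p_k^\nu)^{1/\nu}$ with $\nu\in\mathbb R$, interpreted as the geometric mean when $\nu=0$. Put $c_\nu=2^{-1-|\nu-1|}$ and let $K\ge2$. For every sufficiently small constant level $\gamma>0$, depending on $K$ and $\nu$, and all sufficiently large $B$, some tie-free array satisfies*

$$
\Bigl|\bigcup_{j=1}^KR_j\Bigr|\ge\lfloor K/2\rfloor\,\lfloor c_\nu N\gamma\rfloor .
$$

By Lemma 1, these are lower bounds for every test that matches the prefix tests. Part (i) shows that the union bound is attained exactly for the second smallest p-value, the median (for $j\ge3$) and the maximum. Part (ii) covers the arithmetic, geometric and harmonic means. Among order statistics and generalized means with a fixed exponent, only the minimum admits a sublinear cost uniformly over small levels.

## 6 Discussion

For minimum merging without ties, the sequential guarantee of [1] can be improved by a factor of order $\sqrt K$, and no further without losing power. For regular alternatives, a fixed small power loss brings the remaining cost down to order $\log K$. For the other rules in Section 5, no improvement in order is possible at small levels.

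These are worst-case statements, and the extremal arrays are designed for the purpose. Particular families of statistics may cost much less. The constants in Theorem 3 have not been optimized. It would also be interesting to locate the transition between the linear and square-root costs when the exponent $\nu$ tends to $-\infty$ with $K$.

---

# Supplementary material

## A Technical lemmas

The first lemma drives the upper bounds.

**Lemma S.1.** *Fix a level $\gamma$ and a tie-free array with finitely many columns. Write $t_j=t_j(\gamma)$, $R_j=R_j(\gamma)$ and $R_0=\emptyset$. Let $E_j=R_j\setminus R_{j-1}$ and $a_j=|E_j|$. For every $\tau\ge0$,*

$$
\sum_{j:\,t_j\le\tau}\frac{a_j(a_j+1)}2\le q\tau .
$$

*Proof.* If $b\in E_j$ and $j\ge2$, then $m_{b,j}\le t_j\le t_{j-1}<m_{b,j-1}$. Hence $m_{b,j}=r_b^j$, and this also holds for $j=1$.

Count the triples $(b,j,s)$ with $t_j\le\tau$, $b\in E_j$ and $s$ an integer satisfying $r_b^j\le s\le t_j$. For fixed $j$, the ranks $r_b^j$ with $b\in E_j$ are distinct integers at most $t_j$. So there are at least $1+\cdots+a_j$ triples with this $j$.

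Now fix $s$. A row cannot occur with two stages $j<j'$. If it did, then

$$
m_{b,j'-1}\le r_b^j\le s\le t_{j'}\le t_{j'-1},
$$

so $b\in R_{j'-1}$, contradicting $b\in E_{j'}$. Let $j^*$ be the last stage with $t_{j^*}\ge s$. Every row that occurs with $s$ satisfies $m_{b,j^*}\le s\le t_{j^*}$, so it belongs to $R_{j^*}$. Thus at most $q$ triples involve $s$. There are at most $\tau$ possible values of $s$. ∎

The next two lemmas construct the hard arrays.

**Lemma S.2.** *Let $c$ be a nonnegative integer and let $I_2,\ldots,I_K\subseteq[c]$ satisfy $c+\sum_j|I_j|\le N$. There is a tie-free array with rows labelled by $[N]$, in which row $x$ has rank $x$ in column $1$, with the following properties.*

*(a) The sets $D_j=\{x:r_x^j\in I_j\}$, $j\ge2$, are disjoint from each other and from $[c]$.*

*(b) If $r_x^j\le c$, then $m_{x,j}=r_x^j$.*

*(c) If an integer $0\le s\le c$ satisfies $s+\sum_{i=2}^j|I_i\cap[s]|\le\lfloor N\gamma\rfloor$, then $t_j(\gamma)\ge s$.*

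*Proof.* Choose disjoint sets $D_j\subseteq[N]\setminus[c]$ with $|D_j|=|I_j|$. Form column $j$ from column $1$ by exchanging the ranks of the rows in $I_j$ with those of the rows in $D_j$. This gives (a).

In every column, a row $x\le c$ has either rank $x$ or a rank above $c$. A row in $D_j$ has rank above $c$ except in column $j$. All other rows always have ranks above $c$. This proves (b), and shows that for $s\le c$,

$$
|\{x:m_{x,j}\le s\}|=s+\sum_{i=2}^j|I_i\cap[s]| .
$$

Property (c) follows. ∎

**Lemma S.3.** *Let $u_0\in(0,1)$, and let $J_j=(l_j,v_j]\subseteq(0,u_0]$ for $j$ in a finite set $\mathcal J\subseteq\{2,\ldots,K\}$. Suppose that $u_0+\sum_j|J_j|\le1$ and*

$$
v_j+\sum_{i\in\mathcal J,\ i\le j}|J_i\cap(0,v_j]|\le\gamma_j\qquad\text{for all }j\in\mathcal J. \tag{2}
$$

*Put $c=\lfloor Nu_0\rfloor$ and $s_j=\lfloor Nv_j\rfloor$. For every $N$, there is an array as in Lemma S.2 with $I_j\subseteq[s_j]$, $|I_j|\ge N|J_j|-2$ and $t_j(\gamma_j)\ge s_j$ for all $j\in\mathcal J$.*

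*Proof.* For $j\in\mathcal J$, let $I_j$ consist of the integers $u$ with $((u-1)/N,u/N]\subseteq J_j$. Let $I_j$ be empty otherwise. For $i,j\in\mathcal J$, we have $N|J_j|-2\le|I_j|\le N|J_j|$ and $|I_i\cap[s_j]|\le N|J_i\cap(0,v_j]|$. Apply Lemma S.2. ∎

## B Proofs of the results in the main text

### B.1 Proof of Proposition 1

Give row $x$ rank $x$ in columns $1,\ldots,j-1$ and rank $N+1-x$ in column $j$. Put $s=\lfloor q/2\rfloor$, so that $s<N/2$. Let $Q$ be uniform on the $s$ rows with $x>N-s$.

Under $Q$, the running minimum $m_{0,j}$ is uniform on $[s]$, so $Q$ is regular at stage $j$. At most $2s\le q$ rows have running minimum at most $s$. Hence $\Delta_j(\gamma_j)$ has power one.

Before stage $j$, SeqSB removes only rows with $x\le\sum_{i<j}N\alpha_i\le N/2$. None of these is in the support of $Q$. At stage $j$ it removes at most $N\alpha_j$ rows, which have $Q$-probability at most $N\alpha_j/s$. ∎

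### B.2 Proof of Theorem 1

Apply Lemma S.1 with $\tau=q$, so that every stage is included. Since $a_1=q$,

$$
\sum_{j=2}^Ka_j(a_j+1)\le2q^2-q(q+1)=q(q-1).
$$

The union of the $R_j$ equals the union of the $E_j$, so it has at most $\Phi(q,K)$ elements.

For any feasible sequence in the definition of $\Phi$, the Cauchy–Schwarz inequality gives $\sum_{j\ge2}a_j\le q\sqrt{K-1}$. The inequality $2a_j\le a_j(a_j+1)$ gives $\sum_{j\ge2}a_j\le q(q-1)/2$. ∎

### B.3 Proof of Theorem 2

**Part (i).** The case $q=1$ is immediate, so let $q\ge2$. Take a maximizer in the definition of $\Phi(q,K)$. By convexity of $a\mapsto a(a+1)$, we may assume that all its entries lie in $\{\bar a-1,\bar a\}$, where $\bar a\ge1$ is the largest entry. Place any zero entries last, and give them empty sets $I_j$.

*Step 1: a greedy construction.* Set $s_1=q$. Having chosen $I_2,\ldots,I_{j-1}$, let $s_j$ be the largest integer $s\in[a_j,s_{j-1}]$ satisfying

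$$
s+\sum_{i=2}^{j-1}|I_i\cap[s]|+a_j\le q, \tag{3}
$$

and put $I_j=\{s_j-a_j+1,\ldots,s_j\}$. If there is no such integer, stop at $j^*=j$ and leave all remaining sets empty.

*Step 2: little is lost by stopping.* Suppose the construction stops, and set $s_{j^*}=0$. Fix an integer $s\in[\bar a,q]$, and let $j\le j^*$ be the first index with $s_j<s$. Then $s\in[a_j,s_{j-1}]$, so (3) fails. Consequently

$$
\sum_{2\le i<j^*:\ s_i\ge s}|I_i\cap[s]|\ge(q-\bar a+1-s)_+ .
$$

Sum this over $s$, and use $\sum_{s\le s_i}|I_i\cap[s]|=a_i(a_i+1)/2$. With $d=2(\bar a-1)$, we obtain for $q\ge d$ that

$$
\sum_{2\le i<j^*}a_i(a_i+1)\ge(q-d)(q-d-1).
$$

The unused entries therefore satisfy

$$
\sum_{i\ge j^*}a_i(a_i+1)\le q(q-1)-(q-d)(q-d-1)\le2dq .
$$

The final bound $2dq$ also holds when $q<d$, since then $q(q-1)\le2dq$. As $a_i+1\ge\bar a$, the unused entries sum to at most $4q(\bar a-1)/\bar a$. This is less than $4q$, and it is zero if $\bar a=1$.

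*Step 3: realization.* If $q+\sum_j|I_j|>N$, delete elements from the sets $I_j$ until equality holds. Apply Lemma S.2 with $c=q$. By (3) and properties (b) and (c), we have $D_j\subseteq R_j(\gamma)$. Also $R_1(\gamma)=[q]$. The union thus has at least $\min\{N,\Phi(q,K)-4q\}$ elements.

If $K-1\ge q(q-1)/2$, choose the maximizer consisting of $q(q-1)/2$ ones. Then $\bar a=1$ and nothing is lost in Step 2. Theorem 1 gives the matching upper bound.

**Part (ii).** Put $n=K-1$ and $\delta=1/(\sqrt n+2)$. For $i\in[n]$, assign to stage $i+1$ the interval

$$
J_{i+1}=(v_{i+1}-\gamma\delta,\ v_{i+1}],\qquad v_{i+1}=\gamma\bigl(1-\delta(\sqrt i+1)\bigr).
$$

These intervals lie in $(0,\gamma]$. For $l\le i$, we have $\sqrt i-\sqrt l\ge(i-l)/(2\sqrt i)$. Therefore

$$
\sum_{l=1}^i|J_{l+1}\cap(0,v_{i+1}]|
=\gamma\delta\sum_{l=1}^i\bigl(1-\sqrt i+\sqrt l\bigr)_+
\le\gamma\delta\sum_{d\ge0}\Bigl(1-\frac d{2\sqrt i}\Bigr)_+
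\le\gamma\delta(1+\sqrt i).
$$

This is condition (2) with $\gamma_j=\gamma$. If the total length exceeds $1-\gamma$, shorten the intervals from the left until it equals $1-\gamma$. Condition (2) is preserved.

Apply Lemma S.3 with $u_0=\gamma$. The union contains $[q]$ and all the sets $D_j$. Its proportion of the rows is therefore at least

$$
\min\{1,\gamma(1+n\delta)\}-2K/N .
$$

Finally, $1+n\delta=\sqrt n-1+4/(\sqrt n+2)>\sqrt n-1$. ∎

### B.4 Proof of Theorem 3(i)

**Power.** Given $t_j=t_j(\gamma_j)\ge1$, regularity implies

$$
Q(m_{0,j}\le h_j\mid t_j)\ge\frac{h_j}{t_j}\,Q(m_{0,j}\le t_j\mid t_j)\ge(1-\eta)\,Q(m_{0,j}\le t_j\mid t_j).
$$

When $t_j=0$, the prefix test does not reject. Averaging over $t_j$ proves the power claim. For the type I error, it suffices by (1) and monotone convergence to count the removed rows over a finite horizon.

**Step 1: a constant level.** Let $H=\bigcup_{j\le n}\{b:m_{b,j}\le h_j\}$, computed at a constant level $\gamma$. We show that

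$$
|H|\le5q\sum_{j=1}^nw(j). \tag{4}
$$

Note that $h_j\le t_j$. If $\eta^2n\le1$, then $\sum_{j\le n}w(j)\ge\sqrt n$, and Theorem 1 gives $|H|\le2q\sqrt n$. The cases $n=1$ and $q=0$ are immediate.

Suppose now that $\eta^2n>1$. Put

$$
\tau=\max\{2/\eta,\ q/(\eta^2n)\},\qquad\theta=1-\eta/2 .
$$

Call a stage *high* if $t_j>\tau$, and *low* otherwise. High stages precede low stages, and they satisfy $h_j<(1-\eta)t_j+1\le\theta t_j$.

Group the high stages according to the integer $i\ge0$ for which $\theta^{i+1}q<t_j\le\theta^iq$. If $j^*$ is the last stage of the group containing $j$, then $h_j\le\theta^{i+1}q<t_{j^*}$. So every row with $m_{b,j}\le h_j$ belongs to $R_{j^*}$. A nonempty group has $\theta^i>1/(\eta^2n)$, so there are at most $1+(2/\eta)\log(\eta^2n)$ groups. We count the whole set $R_{j^*}$, of size at most $q$, for each group.

In particular, the rejection set of the last high stage has been counted. Every other row in a low-stage rejection set belongs to $E_j$ for some low stage $j$. We bound their number by Lemma S.1. If $\tau=2/\eta$, then

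$$
\sum_{\text{low}}a_j\le\sum_{\text{low}}\frac{a_j(a_j+1)}2\le\frac{2q}\eta .
$$

Otherwise, Cauchy–Schwarz gives $\sum_{\text{low}}a_j\le\sqrt{2nq\tau}\le2q/\eta$. Since $\int_0^nw=\{2+\log(\eta^2n)\}/\eta$, we conclude that

$$
|H|\le q\Bigl\{1+\frac2\eta\log(\eta^2n)+\frac2\eta\Bigr\}\le q\Bigl(1+2\int_0^nw\Bigr).
$$

Finally, $\int_{j-1}^jw\le2w(j)$ for every $j\ge1$, and $w(1)=1$. This proves (4).

**Step 2: varying levels.** For $l\ge0$, put $\lambda_l=2^{-l}\gamma_1$, and let $n_l$ be the number of stages with $\gamma_j>\lambda_l/2$. Suppose that $\lambda_l/2<\gamma_j\le\lambda_l$. Because thresholds are monotone in the level, a row removed at stage $j$ belongs to the set $H$ formed with level $\lambda_l$ and horizon $n_l$. Stages with $\gamma_j=0$ remove no rows. By (4), the proportion removed is at most

$$
5\sum_{l\ge0}\lambda_l\sum_{j\le n_l}w(j)
=5\sum_jw(j)\sum_{l:\ \lambda_l<2\gamma_j}\lambda_l
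\le20\sum_j\gamma_jw(j).\qquad∎
$$

### B.5 Proof of Theorem 3(ii)

We may assume that $\Psi_\eta>0$. If $K=\infty$, truncate at a finite horizon that retains at least half of $\min\{1,\Psi_\eta\}$, and let all later columns repeat the first. So take $K$ finite, and set $\gamma_j=0$ for $j>K$.

**Step 1: one block of stages.** For $i\ge0$, block $i$ consists of stages $n+1,\ldots,2n$, where $n=2^i$. Consider only blocks with $\gamma_{2n}>0$, and define

$$
\kappa_i=\max(1,2\eta\sqrt n),\qquad\rho_i=\frac{3\kappa_i}{4\sqrt n},\qquad V_i=\frac{\gamma_{2n}}{3\kappa_i^2}.
$$

Then $3\eta/2\le\rho_i\le3/4$. For $l\in[n]$, put

$$
v_{n+l}=V_i\Bigl(1-\frac l{2n}\Bigr),\qquad J_{n+l}=\bigl((1-\rho_i)v_{n+l},\ v_{n+l}\bigr]\subseteq(V_i/8,\ V_i].
$$

For $l'\le l$, the interval $J_{n+l'}$ meets $(0,v_{n+l}]$ only if $l-l'<2n\rho_i$. Counting only intervals from this block, the left side of (2) is therefore at most

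$$
V_i+(1+2n\rho_i)\rho_iV_i\le V_i\Bigl(\frac74+\frac98\kappa_i^2\Bigr)\le\gamma_{2n}\le\gamma_{n+l}. \tag{5}
$$

The total length of the block's intervals is at least

$$
\Lambda_i:=\frac{n\rho_iV_i}2=\frac38\kappa_i\sqrt n\,V_i\ge\frac{\gamma_{2n}\,n\,w(n)}{16}.
$$

Put $\Psi'=\sum_{j\ge2}\gamma_jw(j)$. Grouping its terms by $2^{i+1}\le j<2^{i+2}$, and using the monotonicity of $\gamma_j$ and $w$, gives $\Psi'\le32\sum_i\Lambda_i$.

**Step 2: selecting blocks that do not interact.** The sequence $V_i$ is nonincreasing. The ratio $\Lambda_i/V_i$ grows by a factor of at least $\sqrt2$ from one block to the next.

Classify the blocks by the integer $e$ for which $8^{-e-1}<V_i\le8^{-e}$. If $i^*$ is the last block in a class, the sum of $\Lambda_i$ over that class is at most

$$
8\Lambda_{i^*}\sum_{d\ge0}2^{-d/2}\le28\Lambda_{i^*}.
$$

Keep the last block of each class. Then keep either the even classes or the odd classes, whichever have the larger total $\Lambda_{i^*}$. The retained intervals have total length at least $\Psi'/1792$.

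If $i<i'$ are retained blocks, then $V_{i'}<V_i/8$. So no interval of block $i$ meets $(0,V_{i'}]$, and (5) proves (2) for the whole collection.

All intervals lie in $(0,1/3]$ and have length at most $1/4$. If their total length exceeds $1/2$, discard them one at a time until it no longer does. The remaining length $L$ satisfies

$$
\min\{1/4,\ \Psi'/1792\}\le L\le1/2 .
$$

Apply Lemma S.3 with $u_0=1/3$.

**Step 3: the alternatives.** For each retained stage $j$, let $Q_j$ be uniform on the $s_j$ rows with $r_x^j\le s_j$. For large $N$ we have $s_j\ge1$. By Lemma S.2(b), $m_{0,j}$ is uniform on $[s_j]$ under $Q_j$. Thus $Q_j$ is regular at stage $j$. Since $t_j(\gamma_j)\ge s_j$, the test $\Delta_j(\gamma_j)$ has power one against it.

Let $\varphi$ satisfy the power requirement. Its sum over the support of $Q_j$ is at least $(1-\eta)s_j$. That support contains $D_j$ and $s_j-|I_j|$ other rows. If stage $j$ lies in block $i$, it follows that

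$$
\sum_{x\in D_j}\varphi(x)\ge|I_j|-\eta s_j\ge N(\rho_i-\eta)v_j-2\ge\frac{N|J_j|}3-2 .
$$

The sets $D_j$ are disjoint, so the type I error $\alpha_\varphi$ of $\varphi$ is at least $L/3-2K/N$.

The uniform law on $R_1(\gamma_1)$ is regular at stage $1$, and it gives $\alpha_\varphi\ge\lfloor N\gamma_1\rfloor/(2N)$. Combining the two bounds,

$$
\min\{1,\Psi_\eta\}\le\gamma_1+\min\{1,\Psi'\}\le\gamma_1+1792L\le5378\,\alpha_\varphi+o(1),
$$

where the $o(1)$ term does not depend on $\varphi$. This proves the claim. ∎

### B.6 Proof of Theorem 4

**Part (i).** Put $q_j=\lfloor N\gamma_j\rfloor$ and $M=\sum_{j\in\mathcal J}q_j$. Order $\mathcal J$ by declaring $j\prec i$ if $k_j<k_i$, or if $k_j=k_i$ and $j>i$. In this order, partition $[M]$ into consecutive bands $I_j$ of sizes $q_j$.

Since $(K+1)M\le N$, we can choose disjoint row sets $D_j$ of size $q_j$ for $j\in\mathcal J$, and $F_1,\ldots,F_K$ of size $M$. In column $k$, give the ranks in $I_j$ to $D_j$ if $k<k_j$ or $k=j$. Give the remaining ranks in $[M]$ to rows of $F_k$. Assign the ranks above $M$ arbitrarily to the other rows.

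Consider stage $j\in\mathcal J$. A row outside all the sets $D_i$ has at most one rank in $[M]$. Since $k_j\ge2$, its $k_j$th smallest rank exceeds $M$.

Among the first $j$ columns, a row of $D_i$ has exactly $k_i$ ranks in $[M]$ if $i\le j$, and exactly $\min(k_i-1,j)$ if $i>j$. All these ranks lie in $I_i$. Their number is at least $k_j$ precisely when $i=j$ or $j\prec i$.

Hence the $k_j$th smallest rank lies in $I_j$ for rows of $D_j$, and lies beyond $I_j$ for every other row. Therefore $R_j=D_j$.

**Part (ii).** Let $\psi(p)=-p^\nu/\nu$ for $\nu\ne0$, and $\psi(p)=-\log p$ for $\nu=0$. Then $\psi'(p)=-p^{\nu-1}$, and a smaller generalized mean corresponds to a larger value of $\sum_k\psi(r_b^k/N)$. Put

$$
L=\lfloor K/2\rfloor,\qquad a=\lfloor c_\nu N\gamma\rfloor,\qquad n=\lfloor N/(2K)\rfloor .
$$

*Step 1: pairs of ranks with nearly constant sum.* For $i\in[a]$, define $p_i\in[\gamma/2,\gamma)$ by

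$$
\psi(p_i)=\psi(\gamma)+\frac ia\{\psi(\gamma/2)-\psi(\gamma)\}.
$$

On $[\gamma/2,\gamma]$, the function $|\psi'|$ varies by a factor of at most $2^{|\nu-1|}$. So consecutive $p_i$ differ by at least $c_\nu\gamma/a\ge1/N$. For large $N$, the integers $\sigma(i)=\lfloor Np_i\rfloor$ are therefore distinct elements of $[q]$. Uniformly in $i$, as $N\to\infty$,

$$
\psi\Bigl(\frac{\sigma(i)}N\Bigr)+\psi\Bigl(\frac{\sigma(a+1-i)}N\Bigr)=\psi(\gamma)+\psi(\gamma/2)+o(1). \tag{6}
$$

*Step 2: the array.* Choose disjoint row sets $C$ of size $q-a$, $D_1,\ldots,D_L$ of size $a$, and $F_1,\ldots,F_L$ of size $n+La$. For small $\gamma$ and large $N$ there are enough rows, and moreover $q<n$ and $n+La<N-La$. In the $\ell$th pair of columns, $2\ell-1$ and $2\ell$, assign ranks as follows.

- The $i$th row of $D_\ell$ receives $\sigma(i)$ in the first column and $\sigma(a+1-i)$ in the second. The other ranks in $[q]$ go to $C$.
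- For $i>\ell$, the set $D_i$ receives the ranks $n+(i-1)a+1,\ldots,n+ia$.
- For $i<\ell$, the set $D_i$ receives ranks above $N-La$.
- All unassigned ranks in $(q,n+La]$ go to rows of $F_\ell$.

The remaining ranks, and the last column if $K$ is odd, are arbitrary.

*Step 3: comparison at stage $2\ell$.* Take $b\in D_\ell$ and $b'\notin C\cup D_\ell$. We show that $b$ has the strictly larger sum of $\psi$-values over the first $2\ell$ columns. Row $b$ has ranks at most $q$ in pair $\ell$, and ranks at most $n+La$ in the earlier pairs.

If $b'\in D_i$ with $i>\ell$, then $b$ has the smaller rank in each of these columns.

If $b'$ belongs to no $D_i$, then all its ranks in these columns exceed $q$, and outside at most one pair they exceed $n+La$. Match that exceptional pair, if there is one, with pair $\ell$ of row $b$, and match the remaining pairs arbitrarily. Row $b$ has the smaller rank in every matched position.

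Finally, suppose that $b'\in D_i$ with $i<\ell$. By (6), pair $\ell$ of $b$ and pair $i$ of $b'$ contribute equally, up to $o(1)$. Every other column contributes at least $\psi((n+La)/N)$ to $b$. Columns before pair $i$ contribute at most $\psi(n/N)$ to $b'$. Columns after pair $i$, of which there are at least two, contribute at most $\psi(1-La/N)$ to $b'$. The difference between the two sums is thus at least

$$
2\Bigl\{\psi\Bigl(\frac{n+La}N\Bigr)-\psi\Bigl(1-\frac{La}N\Bigr)\Bigr\}
-K\Bigl\{\psi\Bigl(\frac nN\Bigr)-\psi\Bigl(\frac{n+La}N\Bigr)\Bigr\}-o(1).
$$

Letting $N\to\infty$ and then $\gamma\to0$, this tends to $2\{\psi(1/(2K))-\psi(1)\}>0$. It is therefore positive for small $\gamma$ and large $N$.

Every row whose generalized mean is at most that of $b$ thus lies in $C\cup D_\ell$, a set of size $q$. Hence $D_\ell\subseteq R_{2\ell}$ for all $\ell\in[L]$, and the union has at least $La$ rows. ∎
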